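# Passes and Memory for Rank Restricted Spectral Approximation Within a Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be an $n\times n$ matrix read as a stream and let $B$ be a known $n\times r$ matrix, both with polynomially bounded integer entries. We ask how much memory it takes to find a rank-$k$ matrix, with columns in the range of $B$, whose spectral distance from $C$ is within a constant factor $\alpha$ of the least possible. Fix integers $p,j\ge1$, and suppose that $2k\le r\le n/2$ and that $r$ exceeds a sufficiently large constant. If the entries arrive in arbitrary order, every randomized $p$-pass algorithm with $\alpha<\sec\frac{\pi}{2pj+2}$ needs $\Omega(r^{1/j}n^{2-1/j})$ bits. The same memory, times $\log n$, suffices for every $\alpha>\sec\frac{\pi}{2p(j+1)+2}$. If whole rows arrive, the two thresholds become $\sec\frac{\pi}{4pj}$ and $\sec\frac{\pi}{4p(j+1)}$. The lower bounds place no restriction on what the algorithm stores or computes.

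## 1 Introduction

Given $C\in\mathbb R^{n\times n}$ and a matrix $B\in\mathbb R^{n\times r}$ of rank $r$, consider

$$\beta=\min_{\operatorname{rank}(\Gamma)\le k}\|C-B\Gamma\|. \tag{1}$$

Drineas, Kundu, Magdon-Ismail and Nambirajan [1], building on Sou and Rantzer [2], solve (1) using SVDs of matrices as large as $C$. They ask whether the cost can be governed by $B$ instead. Projecting onto $B$ and truncating needs only $B^TC$, hence one pass and $O(rn)$ words. This gives error at most $\sqrt2\beta$ [3], and an example of Moitra, reported in [4], shows that the factor is tight. Kacham and Woodruff [4] reach $(1+\epsilon)\beta$ by iteration.

Lower bounds for spectral approximation are known for matrix-vector queries [5] and adaptive linear measurements [6]. They concern $B=I$, where $B^TC$ is the whole input. To our knowledge, no lower bound above $rn$ words was known for general streaming algorithms for (1). We determine the memory, up to a logarithm, for every constant number of passes.

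The entries of $B$ and $C$ are integers of magnitude at most $n^3$, and $B$ is known in advance. In the *entry model*, each pass presents every entry of $C$ once. In the *row model*, each pass presents every row once. The order is arbitrary and is the same in all passes. The memory is the number of bits kept between items, and the output is a function of the final memory state. Random bits and computation are free. An *$\alpha$-approximation* returns, with probability at least $2/3$, a matrix $\Gamma$ of rank at most $k$ with $\|C-B\Gamma\|\le\alpha\beta$. Put

$$\rho(q)=\sec\frac{\pi}{2q+2}\quad\text{(entry model)},\qquad \rho(q)=\sec\frac{\pi}{4q}\quad\text{(row model)}.$$

**Theorem 1.** *Fix either model, integers $p,j\ge1$, and a real $\alpha\ge1$. Let $k\ge1$ and $2k\le r\le n/2$.*

*(a) If $\alpha<\rho(pj)$ and $r\ge r_0$, every $p$-pass $\alpha$-approximation uses $\Omega(r^{1/j}n^{2-1/j})$ bits. This holds even when $B$ consists of the first $r$ columns of the identity.*

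*(b) If $\alpha>\rho(pj+p)$, there is a $p$-pass $\alpha$-approximation (Algorithm 1) that uses $O(r^{1/j}n^{2-1/j}\log n)$ bits.*

*The number $r_0$ and the implied constants depend only on $p,j,\alpha$.*

### 1.1 Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The range of $B$ is $\mathcal B$, with orthonormal basis $U_B$. As in [1], $C_{\mathcal B}=BB^\dagger C$ and $C_{\mathcal N}=C-C_{\mathcal B}$. We set $G=U_B^TC$ and $A=C_{\mathcal N}^TC_{\mathcal N}$. The orthogonal projector onto $\mathcal Q$ is $\Pi_{\mathcal Q}$. A *frame* is a matrix $U$ with orthonormal columns, and $U^\perp$ is a measurably chosen frame for its orthogonal complement. Logarithms are natural.

### 1.2 Matrix Background

1. For any $Y\in\mathbb R^{r\times n}$,
$$(C-U_BY)^T(C-U_BY)=(G-Y)^T(G-Y)+A. \tag{2}$$
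Hence $\beta\ge\|C_{\mathcal N}\|$ and $\beta\ge\sigma_{k+1}(G)$. The transformation behind [1, 2] is that, for $\Delta\succ0$,
$$Y^TY\preceq\Delta\iff Y\Delta^{-1}Y^T\preceq I. \tag{3}$$

2. If $S$ has $t$ columns of independent random signs and $U$ is a fixed frame with $a$ columns, then
$$\mathbb E\|t^{-1}U^TSS^TU-I\|=O\big(\sqrt{a/t}+a/t\big). \tag{4}$$
An $\ell\times d$ standard Gaussian matrix with $d\le\ell$ has norm at most $3\sqrt\ell$ with probability $1-2e^{-\Omega(\ell)}$. See [7, Theorem 4.6.1 and Corollary 7.3.3].

3. If $O$ is Haar distributed on $\mathrm O(\ell)$ and $U$ is a fixed $\ell\times d$ frame, then $OU$ is a uniform frame. The matrix $((OU)^\perp)^TOU^\perp$ is Haar distributed on $\mathrm O(\ell-d)$ and independent of $OU$.

4. Let $\mu$ be Haar probability measure on $\mathrm O(N)$. For a set $\mathcal E$ of positive measure, let $M(\mathcal E)$ be the mean of a uniform $O\in\mathcal E$, and put
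$$\Psi(\mathcal E)=12\log\frac1{\mu(\mathcal E)}-N\|M(\mathcal E)\|_F^2 .$$
Call $\mathcal E$ *flat* if a uniform $O\in\mathcal E$ satisfies $\operatorname{Var}\langle\Theta,O\rangle\le200\|\Theta\|_F^2/N$ for all $\Theta$. The whole group is flat and has $M=0$ and $\Psi=0$. The next lemma says that flatness can be restored after any message, at no further cost in $\Psi$.

**Lemma 2.** *We have $\Psi(\mathcal E)\ge N\|M(\mathcal E)\|_F^2$. Moreover, every partition of $\mathcal E$ into at most $2^s$ measurable sets has, up to a null set, a countable refinement into flat sets such that the part $\mathcal E'$ containing a uniform $O\in\mathcal E$ satisfies*
$$\mathbb E\,\Psi(\mathcal E')\le\Psi(\mathcal E)+12s.$$

Trading information for small covariance is the theme of Eldan's measure decompositions [8]. Girish, Sinha, Tal and Wu [9] also add messages to a protocol in order to control the martingale of conditional means. We use both ideas.

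## 2 Main Result

By Theorem 1, the memory is $r^{1/j}n^{2-1/j}$, up to a logarithm, throughout the interval $\rho(pj+p)<\alpha<\rho(pj)$. For example, with two passes over the entries,

- $O(rn\log n)$ bits give any factor above $\sec(\pi/10)\approx1.0515$;
- any factor below $\sec(\pi/10)$ needs $\Omega(r^{1/2}n^{3/2})$ bits, and this amount, times $\log n$, gives any factor above $\sec(\pi/14)\approx1.0257$.

The lower bound comes from a statement about products of orthogonal matrices. There are $L=2pj-1$ players, holding independent Haar matrices $O_1,\dots,O_L\in\mathrm O(N)$. In each of $p$ rounds, every player writes $s$ bits on a shared board, as a measurable function of that player's matrix and the board. They speak in the *zigzag order*: by decreasing distance of their index from the nearest multiple of $2p$, with ties broken in a fixed way.

At the end of the first round, a random variable independent of the matrices is posted on the board. It determines two independent vectors $x,y\in\mathbb R^N$ with $\mathbb E\,xx^T=\mathbb E\,yy^T=I$.

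**Theorem 3.** *If $12s\le N^2$, then*
$$\mathbb E\Big(\mathbb E\big[y^TO_L\cdots O_1x\mid\text{final board}\big]\Big)^2\le N\,(200p)^L\Big(\frac{12s}{N^2}\Big)^j .$$

The variance of $y^TO_L\cdots O_1x$ is $N$. So the board explains only an $O((s/N^2)^j)$ fraction of it. All proofs are in Section 3.

### 2.1 Construction Of The Hard Matrices

Assume $\alpha<\rho(pj)$, and let $\mathcal B$ be spanned by the first $r$ coordinate vectors. Put
$$\ell=\lfloor n/(4pj)\rfloor,\qquad d=\min\{\lfloor r/2\rfloor,\lfloor\ell/2\rfloor\},\qquad N=\ell-d.$$
Then $d=\Theta(r)$ and $N=\Theta(n)$.

#### 2.1.1 A Cycle With One Hidden Direction

Let $O_1,\dots,O_L$ be independent Haar matrices in $\mathrm O(\ell)$, and let $P=O_L\cdots O_1$. We arrange them in $J$ pairs $(E_i,F_i)$.

- In the entry model, $J=pj$ and $(E_i,F_i)=(O_{2i-1},O_{2i})$, where $O_{2pj}=I$.
- In the row model, $J=L$ and $(E_i,F_i)=(O_i,I)$.

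In both cases $\rho(pj)=2/\tau$, where $\tau=2\cos\frac{\pi}{2J+2}$. Since $\alpha\tau<2$, we can fix constants $0<\zeta<1/2$ and $0<\eta\le\zeta/2$ with
$$\alpha\tau+15\eta\le2\sqrt{1-4\zeta^2}. \tag{5}$$

For $X,Y\in\mathbb R^{\ell\times d}$, define
$$C(X,Y)=\begin{bmatrix}X^T&&&Y^T\\E_1&F_1^T&&\\&\ddots&\ddots&\\&&E_J&F_J^T\end{bmatrix}\oplus\eta^{-1}I_{k-1}.$$
We embed this in an $n\times n$ matrix by padding with zeros. The top $d$ rows come first, followed by the $k-1$ rows of the last summand. The remaining $J\ell$ rows are placed after row $r$.

Let $w\in\mathbb R^d$ be a uniform unit vector, $\Phi$ a uniform $\ell\times2d$ frame, and $\Xi$ an $\ell\times d$ standard Gaussian matrix. These are independent of each other and of the $O_i$. With $D_w=2ww^T-I$, set
$$X=\Phi\begin{bmatrix}I\\0\end{bmatrix},\qquad U=\Phi\begin{bmatrix}\sqrt{1-\eta^2}\,D_w\\ \eta I\end{bmatrix},\qquad Y=PU+\frac{\eta}{\sqrt\ell}\,\Xi. \tag{6}$$
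The input is $n^2C(X,Y)$, rounded to integers and clipped to $[-n^3,n^3]$. The blocks holding $O_1,\dots,O_L$ (in the row model, their block rows) arrive in the zigzag order. Everything else arrives after them.

Since $Y\approx PXD_w$, a trip around the cycle nearly fixes $w$ and nearly reverses every vector orthogonal to $w$. A good approximation has to find $w$. Given the output $\Gamma$, choose a $k$-dimensional subspace $\mathcal Q\subseteq\mathcal B$ containing the range of $B\Gamma$. Choose a unit vector $\bar q\in\mathcal Q$ that vanishes on coordinates $d+1,\dots,d+k-1$. Let $q$ consist of its first $d$ coordinates.

**Lemma 4.** *If $r_0$ is large enough, every $\alpha$-approximation satisfies $\mathbb E\langle q,w\rangle^2\ge\zeta^2/2$.*

#### 2.1.2 Finding The Direction Takes Memory

**Lemma 5.** *Every $p$-pass algorithm with $s\le N^2/12$ bits of memory satisfies*
$$\mathbb E\langle q,w\rangle^2\le\frac1{d-1}+\frac6{\eta^2}\left(\frac{N(200p)^L}{d-1}\Big(\frac{12s}{N^2}\Big)^j\right)^{1/2}.$$

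Cycles with a hidden parity are a standard source of graph streaming lower bounds [10, 11]. Those graphs are sparse, so the resulting bounds are at most about $n$. Dense orthogonal blocks allow bounds close to $n^2$. The proof of Lemma 5 is an integration by parts of van Trees type. Related Fisher information arguments for communication problems appear in [12].

### 2.2 The Algorithm

The algorithm runs block Krylov iteration on $B$ together with random columns. It then estimates the moments $W_i=V^TA^iV$ for $i\le h$, where $V$ is a frame for the row space of $G$. Its ingredients are as follows.

| | entry model | row model |
|---|---|---|
| $h$ | $pj+p-1$ | $2pj+2p-2$ |
| $H$ | $\begin{bmatrix}0&C\\C^T&0\end{bmatrix}$ | $C^TC$ |
| $T$ | $\begin{bmatrix}0&C_{\mathcal N}\\C_{\mathcal N}^T&0\end{bmatrix}$ | $A$ |
| $\bar V$ | $\begin{bmatrix}0\\V\end{bmatrix}$ | $V$ |
| $W_i$ | $\bar V^TT^{2i}\bar V$ | $\bar V^TT^i\bar V$ |
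| blocks generated by $B$ | $H^a\begin{bmatrix}B\\0\end{bmatrix}$, $0\le a\le p$ | $H^aC^TB$, $0\le a<p$ |

In both models $\bar\rho:=\rho(pj+p)=\sec\frac{\pi}{2h+4}$, and the exponent of $T$ in $W_i$ is at most $2(p-1)+2pj$. Write that exponent as $a+a'+\sum_{b=1}^j(c_b+c_b')$, with $0\le a,a'<p$ and $0\le c_b,c'_b\le p$. Given independent sign matrices $S_1,\dots,S_j$ with $t$ columns each, let $\widehat W_i$ be the symmetric part of
$$(T^a\bar V)^T\prod_{b=1}^j\Big(\tfrac1t\,(T^{c_b}S_b)(T^{c'_b}S_b)^T\Big)\;T^{a'}\bar V \tag{7}$$
for $1\le i\le h$, and let $\widehat W_0=I$. Products of independent sketches are used for Schatten norms in [13], and the size $n^{1-1/j}$ occurs in the moment estimators of [14].

The moments let us replace the inverse in (3) by a polynomial. The following one-sided approximation is of the kind familiar from Gauss quadrature.

**Lemma 6.** *There is a polynomial $f(z)=\sum_{i=0}^hf_iz^i$ such that, for $0\le z<1$,*
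$$\frac1{\bar\rho^2-z}\le f(z)\le\frac1{1-z},\qquad (zf(z))'\ge\frac18 .$$

**Algorithm 1. StreamApprox$(C,B,k,\epsilon)$**

*Input:* $p$ passes over $C$; the matrix $B$; the rank $k$; and $0<\epsilon\le1$.

*Output:* $Z=B\Gamma$ of rank at most $k$, with $\|C-Z\|\le\sqrt{1+\epsilon}\,\bar\rho\beta$ with probability at least $2/3$.

1. Set $t=\lceil Kr^{1/j}n^{1-1/j}\rceil$ for a large constant $K=K(p,j,\epsilon)$. Draw $S_1,\dots,S_j$.
2. During the passes, store $H^aS_b$ for $0\le a\le p$ and all $b$, together with the blocks generated by $B$.
3. If $\operatorname{rank}(G)\le k$, return $C_{\mathcal B}$. Otherwise form
$$\widehat R(\lambda)=\sum_{i=0}^hf_i\lambda^{i+1}\,GV\widehat W_iV^TG^T .$$
4. Find the largest $\lambda_0\le\sigma_{k+1}(G)^{-2}$ such that, for all $\lambda\in[0,\lambda_0]$, $\widehat R'(\lambda)\succeq0$ and at most $k$ eigenvalues of $\widehat R(\lambda)$ exceed $1+\epsilon/4$.
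5. Let $Q$ be a frame of top $k$ eigenvectors of $\widehat R(\lambda_0)$. Return $Z=U_BQQ^TG$.

## 3 Proofs

### 3.1 Lemma 2

*Proof.* We begin with a standard Gaussian comparison. Let $\Xi=O|\Xi|$ be the polar decomposition of an $N\times N$ standard Gaussian matrix. Then $O$ is Haar distributed and independent of $|\Xi|$, and $\mathbb E|\Xi|=\gamma I$ for some $\gamma>0$. A uniformly chosen singular value of $\Xi$ has mean $\gamma$, second moment $N$, and fourth moment $N(2N+1)$. Hölder's inequality gives $\gamma^2\ge N^2/(2N+1)\ge N/3$.

Write $M=M(\mathcal E)$. Two applications of Jensen's inequality give, for every $\Theta$,
$$\mu(\mathcal E)\,e^{\langle\Theta,M\rangle}\le\mathbb E\,e^{\langle\Theta,O\rangle}\le\mathbb E\,e^{\langle\Theta,\Xi\rangle/\gamma}\le e^{3\|\Theta\|_F^2/(2N)} .$$
Taking $\Theta=NM/3$ yields $N\|M\|_F^2\le6\log(1/\mu(\mathcal E))$, which is the first claim.

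Now let $O$ be uniform in $\mathcal E$. If we split $\mathcal E$ according to a finitely valued function $\kappa(O)$ with Shannon entropy $\mathsf H(\kappa)$, then
$$\mathbb E\,\Psi(\mathcal E_\kappa)=\Psi(\mathcal E)+12\,\mathsf H(\kappa)-N\,\mathbb E\|M(\mathcal E_\kappa)-M\|_F^2 . \tag{8}$$
So the given partition raises $\Psi$ by at most $12s$ in expectation.

Suppose that a set $\mathcal E$ is not flat. From a fixed dense sequence of matrices of Frobenius norm one, take the first $\Theta$ with $v:=N\operatorname{Var}\langle\Theta,O\rangle>200$. Split by $\kappa=\lfloor\sqrt N\langle\Theta,O-M\rangle\rfloor$. Comparison with the distribution $2^{-|i|}/3$ on the integers gives
$$\mathsf H(\kappa)\le\log3+(\log2)\,\mathbb E|\kappa|\le2+\sqrt v .$$
Given $\kappa$, the variance of $\sqrt N\langle\Theta,O\rangle$ is at most $1$. The term subtracted in (8) is therefore at least $v-1$. Thus this split lowers $\Psi$ in expectation by at least $v-25-12\sqrt v\ge1$.

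Starting from the given partition, split the part containing $O$ for as long as it is not flat. Since $\Psi\ge0$, the expected number of splits is finite, so the process stops almost surely. Fatou's lemma gives the bound on the final value of $\Psi$. $\square$

### 3.2 Proof of Theorem 3

The idea is that a player can cheaply extend a partial product about which something is already known. Starting a new partial product costs a factor of order $s/N^2$. The zigzag order forces $j$ new starts.

*Proof.* Put $\delta=12s/N^2\le1$. We add information to the board, which can only increase the quantity to be bounded. We maintain that, given the board, the $O_i$ are independent and uniform on flat sets $\mathcal E_i$. A message of player $i$ partitions $\mathcal E_i$. The player then also announces the part of the refinement in Lemma 2 that contains $O_i$. This preserves the property, and so does posting the independent random variable.

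**Weights.** Let $M_i=M(\mathcal E_i)$ for $1\le i\le L$. Once $x$ and $y$ are posted, also let $M_0=x$ and $M_{L+1}=y^T$. Give an interval $[a,b]$ of indices the weight
$$\omega([a,b])=\begin{cases}\Psi(\mathcal E_a)/N^2,&1\le a=b\le L,\\ \|M_b\cdots M_a\|_F^2/N,&\text{otherwise.}\end{cases}$$
By Lemma 2, the weight is at least $\|M_b\cdots M_a\|_F^2/N$ in both cases. For a set $\mathcal I$ of indices, let $\omega(\mathcal I)$ be the product of the weights of its maximal intervals, with $\omega(\emptyset)=1$. By conditional independence, it suffices to bound the final value of $N\,\mathbb E\,\omega([0,L+1])$.

**One step.** Suppose player $i$ speaks. Primes denote values after this turn, and expectations are conditional on the board before it. If $i\notin\mathcal I$, then $\omega(\mathcal I)$ does not change. If $i\in\mathcal I$ and neither neighbor of $i$ is in $\mathcal I$, Lemma 2 gives
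$$\mathbb E\,\omega'(\mathcal I)\le\omega(\mathcal I)+\delta\,\omega(\mathcal I\setminus\{i\}). \tag{9}$$

In the remaining case, write the product over the maximal interval containing $i$ as $K_1M_iK_2$, where an empty product is $I_N$. Since $M_i'$ is a conditional expectation of $O_i$ and has mean $M_i$,
$$\mathbb E\|K_1M_i'K_2\|_F^2-\|K_1M_iK_2\|_F^2\le\mathbb E\|K_1(O_i-M_i)K_2\|_F^2\le\frac{200}N\|K_1\|_F^2\|K_2\|_F^2 .$$
The last inequality applies flatness to each entry of $K_1O_iK_2$. Dividing by $N$, we obtain
$$\mathbb E\,\omega'(\mathcal I)\le\omega(\mathcal I)+200\,\omega(\mathcal I\setminus\{i\}). \tag{10}$$

At the step that posts $x$ and $y$, their independence and second moments give
$$\mathbb E\,\omega'(\mathcal I)\le\omega(\mathcal I\setminus\{0,L+1\}). \tag{11}$$

**All steps.** Apply (9)–(11) backwards in time, starting with $\mathcal I=[0,L+1]$. Initially every nonempty subset of $[1,L]$ has weight zero. A surviving term therefore chooses, for each $i\in[1,L]$, one of the $p$ turns of player $i$ at which to remove $i$. Let $t_i$ be the time of that turn, and let $t_0=t_{L+1}$ be the time of the posting. Index $i$ contributes $\delta$ if $t_i<\min\{t_{i-1},t_{i+1}\}$, and $200$ otherwise. There are $p^L$ terms, so it remains to show that every such sequence has at least $j$ local minima in $[1,L]$.

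Count the posting as the last event of round one. Fix $b\in\{0,2p,\dots,2p(j-1)\}$. For $b\le i<b+p$, index $i+1$ precedes index $i$ within a round. So $t_{i+1}>t_i$ forces the round number to increase. With only $p$ rounds, this cannot happen $p$ times in succession. Hence $t_{i+1}<t_i$ for some $i$ in this range.

Symmetrically, $t_{i+1}>t_i$ for some $i$ with $b+p\le i<b+2p$. There is thus a local minimum strictly between $b$ and $b+2p$. The $j$ choices of $b$ give $j$ distinct minima. $\square$

### 3.3 Proof of Theorem 1(a)

If $12s>N^2$, there is nothing to prove. Otherwise, take $r_0$ large enough that $1/(d-1)\le\zeta^2/4$. Lemmas 4 and 5 give $(s/N^2)^j=\Omega(d/N)$. Hence $s=\Omega(r^{1/j}n^{2-1/j})$. It remains to prove the two lemmas.

#### 3.3.1 Proof of Lemma 4

Consider first $C^0=C(X,PXD_w)$. Number the block rows and columns of its cyclic part $0,\dots,J$. Put $P_0=I$ and $P_i=F_iE_iP_{i-1}$, so that $P_J=P$. Multiply block column $i$ on the right by $P_i$, and block row $i\ge1$ on the left by $(E_iP_{i-1})^T$. All the lower nonzero blocks become identities, and the top block row becomes $[X^T,0,\dots,0,D_wX^T]$.

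Take an orthonormal basis of $\mathbb R^d$ containing $w$, and extend its image under $X$ to an orthonormal basis of $\mathbb R^\ell$. Let $\Sigma_\pm$ be the cyclic shift of order $J+1$ with corner entry $\pm1$. In these bases the cyclic part is the direct sum of

- one copy of $I+\Sigma_+$, belonging to $w$;
- $d-1$ copies of $I+\Sigma_-$;
- $\ell-d$ copies of the matrix formed by the last $J$ rows of $I+\Sigma_-$, which are also the last $J$ rows of $I+\Sigma_+$.

The matrix $\Sigma_\pm$ is orthogonal, and its eigenvalues are the $(J+1)$-th roots of $\pm1$. Therefore $\|I+\Sigma_+\|=2$ and $\|I+\Sigma_-\|=\tau$. Removing the top row belonging to $w$ and the $k-1$ diagonal rows shows that the optimum for $C^0$ is at most $\tau$. Also, $C^0$ has a unit left singular vector $u$, with singular value $2$, whose component in $\mathcal B$ is $w/\sqrt{J+1}$ padded with zeros.

We have $\|U-XD_w\|\le2\eta$. If $\|\Xi\|\le3\sqrt\ell$ and $n$ is large, no entry is clipped, and the input divided by $n^2$ is within $5\eta+1/n\le6\eta$ of $C^0$. With probability at least $1/2$, this holds and the algorithm succeeds. Then, by $\alpha<\sqrt2$ and (5),
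$$\|(I-\Pi_{\mathcal Q})C^0\|\le\alpha(\tau+6\eta)+6\eta\le2\sqrt{1-4\zeta^2}. \tag{12}$$
In particular, $\|\Pi_{\mathcal Q}u\|\ge2\zeta$.

Let $\mathcal D$ be spanned by coordinates $d+1,\dots,d+k-1$. By (12), $\|(I-\Pi_{\mathcal Q})\Pi_{\mathcal D}\|\le2\eta\le\zeta$. So $\mathcal Q_1=\Pi_{\mathcal Q}\mathcal D$ has dimension $k-1$, and $\|\Pi_{\mathcal Q_1}-\Pi_{\mathcal D}\|\le\zeta$. Since $u\perp\mathcal D$, we get $\|\Pi_{\mathcal Q_1}u\|\le\zeta$. The vector $\bar q$ spans the orthogonal complement of $\mathcal Q_1$ in $\mathcal Q$. Hence $|\langle q,w\rangle|\ge|\langle\bar q,u\rangle|\ge\zeta$. $\square$

#### 3.3.2 Proof of Lemma 5

Fix the algorithm's random bits. We rotate $w$ and differentiate. The rotation is arranged so that $U$ moves orthogonally to its own range.

**Rotating the hidden direction.** Let $e$ be a uniform unit vector orthogonal to $w$, otherwise independent of the input. Put
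$$w_\theta=w\cos\theta+e\sin\theta,\qquad e_\theta=e\cos\theta-w\sin\theta,\qquad\Lambda=we^T-ew^T,$$
$$U(\theta)=\Phi\begin{bmatrix}\sqrt{1-\eta^2}\,D_{w_\theta}\\ \eta\exp\!\big(-2\theta(\eta^{-2}-1)\Lambda\big)\end{bmatrix}.$$
Let $q_\theta$ be the vector obtained from the algorithm when $U(\theta)$ replaces $U$ in (6).

The exponential is an orthogonal matrix, and it can be absorbed into the last $d$ columns of $\Phi$ without changing $X$ or the law of $\Phi$. So, given $(w,e)$, the law of the input depends only on $w_\theta$. Given $w_\theta$, the vector $e_\theta$ is uniform in its orthogonal complement. It follows that
$$\mathbb E\,\langle q_\theta,w_\theta\rangle\langle q_\theta,e_\theta\rangle=0\ \text{ for all }\theta,\qquad\mathbb E\langle q,e\rangle^2\le\frac1{d-1}. \tag{13}$$

Replacing $U$ by $U(\theta)$ amounts to shifting $\Xi$ by $\Delta_\theta=\eta^{-1}\sqrt\ell\,P(U(\theta)-U)$. The first expectation in (13) therefore equals
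$$\mathbb E\Big[\langle q,w_\theta\rangle\langle q,e_\theta\rangle\exp\big(\langle\Xi,\Delta_\theta\rangle-\tfrac12\|\Delta_\theta\|_F^2\big)\Big].$$
We may differentiate under the expectation, since $q$, $\Delta_\theta$ and the derivative of $\Delta_\theta$ are bounded. Writing $\dot U=U'(0)$, we obtain
$$\mathbb E\langle q,w\rangle^2=\mathbb E\langle q,e\rangle^2+\frac{\sqrt\ell}{\eta}\,\mathbb E\big[\langle q,w\rangle\langle q,e\rangle\langle\Xi,P\dot U\rangle\big]. \tag{14}$$

The derivative of $D_{w_\theta}$ at zero is $\dot D=2(ew^T+we^T)$, and $D_w\dot D=2\Lambda$. Hence
$$U^T\dot U=2(1-\eta^2)\Lambda-2(1-\eta^2)\Lambda=0.$$
Moreover, $\dot U$ vanishes on $\{w,e\}^\perp$, and $\|\dot Uw\|=\|\dot Ue\|=2\sqrt{1-\eta^2}/\eta$. In particular,
$$\langle\Xi,P\dot U\rangle=\sum_{v\in\{w,e\}}(\Xi v)^TP\dot Uv. \tag{15}$$

**Applying Theorem 3.** Condition on $w$, $e$, and the frames $U_0=U$ and $U_i=O_iU_{i-1}$ for $1\le i\le L$. By item 3 of Section 1.2, the matrices $\tilde O_i=(U_i^\perp)^TO_iU_{i-1}^\perp$ are then independent Haar matrices in $\mathrm O(N)$, independent of $(\Phi,\Xi)$. Under this conditioning, $\tilde O_i$ determines $O_i$.

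Give $\tilde O_i$ to player $i$. On each turn, the player runs the algorithm on the corresponding block and writes the memory state on the board. Post $(\Phi,\Xi)$ at the end of round one. From then on, anyone can process the final segment of a pass. This is a protocol of the form in Theorem 3, and $q$ is a function of its final board.

Fix $v\in\{w,e\}$, and let
$$x=\sqrt N\,(U_0^\perp)^T\dot Uv/\|\dot Uv\|,\qquad y=(U_L^\perp)^T\Xi v .$$
The conditional law of $\Phi$ is invariant under orthogonal maps that fix $U$, and $\dot Uv$ is orthogonal to the range of $U$. So $x$ is uniform on the sphere of radius $\sqrt N$. The vector $y$ is standard Gaussian and independent of $x$. Since $\ell\le2N$,
$$\frac{\sqrt\ell}\eta(\Xi v)^TP\dot Uv=c\;y^T\tilde O_L\cdots\tilde O_1x$$
for a constant $0<c\le2\sqrt2/\eta^2$.

The factor $\langle q,w\rangle\langle q,e\rangle$ is determined by the board and the conditioning. In (14) we may therefore replace $y^T\tilde O_L\cdots\tilde O_1x$ by its conditional mean. By Cauchy–Schwarz, (13) and Theorem 3, each of the two terms of (15) contributes at most
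$$\frac{2\sqrt2}{\eta^2}\left(\frac{N(200p)^L(12s/N^2)^j}{d-1}\right)^{1/2}.$$
Since $4\sqrt2<6$, the lemma follows. $\square$

### 3.4 Proof of Theorem 1(b)

Choose $0<\epsilon\le1$ with $\sqrt{1+\epsilon}\,\bar\rho\le\alpha$.

#### 3.4.1 Memory

One pass multiplies stored vectors by $H$. In the row model, this uses $C^TC=\sum cc^T$, summed over the rows $c^T$. The first pass also yields $C^TB$. In total the algorithm stores $O(n(r+t))$ integers of magnitude $n^{O(p)}$, which is the claimed memory.

These integers determine (7). Let $\mathcal K_a$ be the span of the columns available after $a$ passes. We know $H$ on $\mathcal K_{p-1}$, and $H\mathcal K_a\subseteq\mathcal K_{a+1}$ for $a<p$. In the entry model, $T=\Pi H\Pi$, where $\Pi$ projects away from $\mathcal B\oplus0\subseteq\mathcal K_0$. In the row model, $T=H-G^TG$, and the range of $G^T$ lies in $\mathcal K_1$. So in both models we know $T$ on $\mathcal K_{p-1}$, and $T\mathcal K_a\subseteq\mathcal K_{a+1}$. Finally, the columns of $S_b$ lie in $\mathcal K_0$ and those of $\bar V$ lie in $\mathcal K_1$.

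#### 3.4.2 Accuracy Of The Moments

Let $K_1,K_2$ be fixed matrices with at most $r$ columns. Since $t\ge r$, (4) and Cauchy–Schwarz give
$$\mathbb E\|K_1^T(t^{-1}S_bS_b^T-I)K_2\|=O\big(\sqrt{r/t}\big)\|K_1\|\|K_2\|,$$
$$\mathbb E\|t^{-1}S_bS_b^TK_2\|=O\big(\sqrt{1+n/t}\big)\|K_2\| .$$
In (7), replace the factors $t^{-1}S_bS_b^T$ by $I$ one at a time, from left to right. Apply the first bound to the factor being replaced and the second to each factor on its right. By independence,
$$\mathbb E\|\widehat W_i-W_i\|=O\Big(\sqrt{r/t}\,(1+n/t)^{(j-1)/2}\Big)\|C_{\mathcal N}\|^{2i}=O(K^{-1/2})\,\beta^{2i}.$$
For large $K$, Markov's inequality shows that, with probability at least $2/3$,
$$\|\widehat W_i-W_i\|\le\frac{\epsilon\,\beta^{2i}}{8\sum_a(a+1)|f_a|}\qquad\text{for all }i\le h. \tag{16}$$

#### 3.4.3 Accuracy Of The Output

If $\operatorname{rank}(G)\le k$, the output is optimal by (2). Otherwise $\beta>0$. Assume (16), and let $R(\lambda)=\lambda Gf(\lambda A)G^T$ for $0\le\lambda\le\beta^{-2}$. Lemma 6 gives $R(\lambda)\succeq\frac\lambda2GG^T$ and $R'(\lambda)\succeq\frac18GG^T$. By (16),
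$$\pm(\widehat R-R)\preceq\tfrac{\epsilon\lambda}8GG^T,\qquad\pm(\widehat R'-R')\preceq\tfrac\epsilon8GG^T.$$
On this interval we therefore have
$$(1-\epsilon/4)R\preceq\widehat R\preceq(1+\epsilon/4)R,\qquad\widehat R'\succeq0. \tag{17}$$

Let $U_BY_*$ be optimal in (1), and let $\Pi_*$ project away from the range of $Y_*$. Since $\Pi_*G=\Pi_*(G-Y_*)$, (2) gives $G^T\Pi_*G\preceq\beta^2I-A$. For $0<\lambda<\beta^{-2}$, Lemma 6 and (3) yield
$$\Pi_*R(\lambda)\Pi_*\preceq\Pi_*G(\lambda^{-1}I-A)^{-1}G^T\Pi_*\preceq I .$$
So at most $k$ eigenvalues of $R(\lambda)$ exceed $1$. Together with (17) and $\beta\ge\sigma_{k+1}(G)$, this proves $\lambda_0\ge\beta^{-2}$.

Put $\Pi=I-QQ^T$. Step 4 ensures $\widehat R(\beta^{-2})\preceq\widehat R(\lambda_0)$. Hence
$$\Pi G(\bar\rho^2\beta^2I-A)^{-1}G^T\Pi\preceq\Pi R(\beta^{-2})\Pi\preceq\frac{1+\epsilon/4}{1-\epsilon/4}\,I\preceq(1+\epsilon)I .$$
By (2) and (3),
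$$(C-Z)^T(C-Z)=G^T\Pi G+A\preceq(1+\epsilon)\bar\rho^2\beta^2I .\qquad\square$$

#### Proof of Lemma 6

Let $m=h+2$ and $\phi=\pi/(2m)$, so that $\bar\rho=\sec\phi$. Parametrize $z\in[0,1]$ by $z=\bar\rho^2\cos^2\theta$ with $\phi\le\theta\le\pi/2$. Define
$$g(z)=\frac{\sin^2\phi\,\sin^2m\theta}{\sin^2\theta},\qquad f(z)=\frac{1-g(z)}{1-z}.$$
The ratio $\sin m\theta/\sin\theta$ is a Chebyshev polynomial of the second kind in $\cos\theta$. So $g$ is a polynomial in $z$ of degree $h+1$, with real roots and positive leading coefficient. Since $g(1)=1$, the function $f$ is a polynomial of degree $h$.

The upper bound on $f$ follows from $g\ge0$. The lower bound follows from
$$(\bar\rho^2-z)f(z)=\frac{\sin^2\theta-\sin^2\phi\,\sin^2m\theta}{\sin^2\theta-\sin^2\phi}\ge1 .$$
In particular, $f\ge\cos^2\phi/\sin^2\theta\ge1/2$.

If $\theta\le2\phi$, then $z$ is at least the largest root of $g$, and $g$ is convex beyond that root. The chord slope $f$ is thus nondecreasing there, so $(zf)'\ge f\ge1/2$.

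If $\theta\ge2\phi$, then $\cot\theta\le1/(2\tan\phi)$. Differentiating $g$ and using $m\tan\phi\le2$, we get
$$zg'(z)\le\frac{\sin^2\phi}{\sin^2\theta}\Big(\cot^2\theta+\frac m2\cot\theta\Big)\le\Big(\frac14+\frac{m\tan\phi}4\Big)f\le\frac34f .$$
Therefore $(zf)'=(f-zg')/(1-z)\ge f/4\ge1/8$. $\square$

## 4 Discussion

Theorem 1 shows how far the cost of (1) can be tied to $B$ when cost means passes and memory. For a fixed number of passes and any $\gamma>0$, the exact problem needs $\Omega(n^{2-\gamma})$ bits, already for $k=1$ and a sufficiently large constant $r$. Thus the storage taken by the $n\times n$ matrix $\Delta$ in [1] cannot be reduced by a polynomial factor that works for all $r$.

For $\alpha=1+\epsilon$ away from the thresholds, and a sufficiently large constant $r$, the exponent of $n$ in the entry model is
$$2-(1+o(1))\,\frac{p\sqrt{8\epsilon}}{\pi}\qquad(\epsilon\to0,\ p\text{ fixed}).$$
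In the row model the subtracted term doubles.

Several questions remain. Our bounds differ by a factor $\log n$, and their constants depend on $p$, $j$ and $\alpha$. We do not determine the memory at the thresholds $\alpha=\rho(pj)$, for $\alpha>\rho(p)$, or for $r<r_0$. Finally, our results do not bound the running time of an algorithm with random access to $C$, which is the form in which [1] poses its question.
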